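\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\TSS}{\mathrm{TSS}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\GPP}{\mathrm{GPP}}

\title{The Computational Price of Excluding Bridges\\ in Spatial Regionalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial regionalization divides a map into at most $m$ connected regions whose means fit a given field in least squares.
We determine when the error, relative to the standard deviation of the field, can be minimized to within an additive $\varepsilon$.
Consider a full square lattice with translation-invariant contiguity and a field of bounded kurtosis.
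If the lattice is nonplanar, as with queen contiguity, the task takes linear time for every $m$.
If it is planar, as with rook contiguity, the task is NP-hard.
In the planar case, even for a field with four values, it is NP-hard to distinguish an error that tends to zero from an error bounded below by a constant.
An additive gap also survives any constant-factor increase in the number of regions.
Finally, a recently proposed constraint that excludes bridge-like connections makes the problem hard on every lattice.
The main tool is a rigidity theorem, which shows that the number of regions needed to fit a striped planar field measures the length of a traveling-salesman path in a Hamming space.
\end{abstract}

\section{Introduction}
Spatial regionalization summarizes a field by a few connected regions, each represented by one value.
It is usually solved by local search \citep{Openshaw}, by agglomeration \citep{Guo}, or, for small maps, by integer programming \citep{Duque,Faber}.
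\citet{Shikuri} applies it to point-level predictions in order to explain a black-box model.
That work observes that distant areas can be joined by thin bridges, and it introduces a constraint that excludes them.
Its running time grows quickly with the number $m$ of regions and the number $l$ of preconstructed groups, and scaling in these parameters is left open.

The performance measure used there is the residual norm divided by the residual norm of a single region.
The natural question is whether an efficient algorithm can come arbitrarily close to the optimum on this scale.
Existing lower bounds do not answer it.
\citet{Eube} show that connected $k$-median is hard to approximate within $n^{1-\gamma}$ on general graphs.
The closest result, by \citet{Hillebrand}, gives a factor $n^{1/2-\gamma}$ for least squares on grids with holes, with data of dimension at least $m$.
Such ratios can compare two errors that are both negligible.
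Indeed, planar problems with local objectives often admit approximation schemes, because the map can be cut into small pieces at little cost \citep{Hochbaum,Baker}.
Connectivity alone need not prevent this: the distance from a binary image to a connected one can be estimated additively \citep{Berman}.

In this study, we answer the question for all translation-invariant square lattices, and we find that planarity is the source of hardness.
On planar lattices, there is no additive approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
This holds for scalar fields with four values that admit an almost exact fit (Theorem~\ref{four}).
With more values, it holds even if the algorithm may use $Cm$ regions for any constant $C$ (Theorem~\ref{extra}).
On every nonplanar lattice, bridges can cross, and we use them to obtain a linear-time scheme (Theorem~\ref{scheme}).
The constraint of \citet{Shikuri} takes these crossings away and restores the hardness (Corollary~\ref{bridge}).
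Hence the constrained problem cannot be scaled to large $m$ and $l$ with an arbitrarily small worst-case loss.

Several ideas come from earlier work.
\citet{Chuzhoy} showed that routing many disjoint paths is hard to approximate even on grids.
Our frames are a binary variant of the self-matching strings of \citet{Haeupler}.
The embedding of graphs into Hamming space is due to \citet{Trevisan00}, and our routing through fixed locations is in the spirit of \citet{Pach}.
Our algorithm extends the one-color network of \citet{Berman} to many colors.
The main new ingredient is Theorem~\ref{rigidity}.
Notation is collected in Appendix~\ref{notation}, and all proofs are in Appendix~\ref{proofs}.

\section{Lattice Regionalization}
Let $G=(V,E)$ be a connected graph with $n$ vertices, and let $\bm f\in\mathbb R^V$ be a nonconstant field with mean $\bar f$.
A \emph{partition} $\bm\omega$ always means a partition of $V$ into connected sets, called \emph{regions}.
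Let $g(\bm\omega;\bm f)$ replace each entry of $\bm f$ by the mean of its region, and put
\begin{align*}
\SSE(\bm\omega)=\|\bm f-g(\bm\omega;\bm f)\|_2^2,\qquad
\TSS=\|\bm f-\bar f\|_2^2,\qquad
\err(\bm\omega)=\sqrt{\SSE(\bm\omega)/\TSS}.
\end{align*}
Thus $1-\err^2$ is the explained fraction of the variance.
Following \citet{Shikuri}, $\GPP(\Omega_0,\bm f)$ denotes the minimization of $\err$ over partitions with at most $m$ regions.
The number $m$ is part of the input.

The constrained problem $\GPP(\Omega,\bm f)$ also receives a division of $V$ into $l$ connected \emph{groups}.
Call a group \emph{split} if it meets more than one region.
A partition belongs to $\Omega$ if deleting any collection of split groups leaves each region connected or empty \citep[Definition~3.2]{Shikuri}.

The \emph{kurtosis} of $\bm f$ is $n\|\bm f-\bar f\|_4^4/\TSS^2$.
An \emph{approximation scheme} runs in polynomial time for fixed $\varepsilon$ and $\kappa$.
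For every field of kurtosis at most $\kappa$, it returns a feasible partition whose error is within $\varepsilon$ of the optimum.

\begin{definition}
Write $[s]=\{1,\dots,s\}$.
A \emph{stencil} is a finite set $D=-D\subseteq\mathbb Z^2\setminus\{0\}$ that contains $(1,0)$ and $(0,1)$.
Its lattice of side $s$ joins two \emph{pixels} of $[s]^2$ when their difference lies in $D$.
The smallest stencil gives the \emph{rook lattice}.
A stencil is \emph{planar} if it is the rook stencil, possibly with one of the pairs $\pm(1,1)$ and $\pm(1,-1)$ added.
More generally, a \emph{planar lattice} is any planar graph on $[s]^2$ that contains the rook lattice and has maximum degree at most $6$.
\end{definition}

Queen contiguity uses both diagonal pairs and is therefore nonplanar.

\section{Planar Rigidity}
\label{sec:rigidity}
In this section, we show how a scalar field on a planar lattice can store $N$ vectors of dimension $T$.
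Each vector is written as a word, and each letter is stretched into a stripe of width one.
A good partition must follow the stripes.
Since regions cannot cross, the stripes travel together from one word to the next.

\subsection{Synchronizing Words}
Fix an accuracy $\eta\in(0,1)$.
Put $\xi=\eta/180$, choose $\beta\in(0,1)$ with $2\beta+4\beta\log_2(6/\beta)<\xi/6$, and let $p=\lceil 7/(\beta\xi)\rceil$.
For an integer $T\ge 24/\eta$, put $J=2pT$ and $K=3J+1$.

\begin{definition}
A \emph{frame} is a string $\bm b\in\{2,3\}^J$.
The indices $(2t-1)p$ with $t\in[T]$ are its \emph{sites}.
For $\bm z\in\mathbb R^T$, the word $w(\bm z)\in\mathbb R^K$ is
\begin{align*}
(0,1,b_1,\ 0,1,b_2,\ \dots,\ 0,1,b_J,\ 0)
\end{align*}
with $b_{(2t-1)p}$ replaced by $z_t$ for every $t$.
\end{definition}

The frame is chosen so that a word cannot be matched with a shifted copy of itself.

\begin{lemma}
\label{frame}
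A frame with the following property can be found in time $2^{O(J)}$.
Let $\psi$ be a strictly increasing map from a subset of $[3J]$ to $[3J]$, whose domain and range are each a union of at most $\beta J$ intervals.
Suppose that $\psi(i)\equiv i\pmod 3$, and that $b_j=b_{j'}$ whenever $\psi(3j)=3j'$ and neither $j$ nor $j'$ is a site.
Then $\psi(i)\ne i$ for at most $\xi J$ indices $i$.
\end{lemma}

We use this frame throughout.
A \emph{slit} is a directed path on $K$ vertices that is colored by $w(\bm z)$ for some $\bm z\in\{2,3\}^T$.
Its $t$-th site is the vertex that carries $z_t$.

\begin{theorem}
\label{rigidity}
Let a planar graph contain $N$ vertex-disjoint slits.
Suppose that they are covered by $m$ disjoint connected sets, none of which contains slit vertices of two colors.
Then the slits can be ordered so that, for all but $m+\eta NT$ pairs $(j,t)\in[N-1]\times[T]$, the $t$-th sites of the $j$-th and $(j+1)$-st slits lie in the same set.
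\end{theorem}

The coefficient of $m$ is exactly one, and a single ordering serves all $T$ sites.
Both facts are needed below.

\subsection{Tour-Length Bound}
For vectors $\bm y=(\bm y_1,\dots,\bm y_N)$ in $\mathbb R^T$, let $\tau(\bm y)$ be the minimum, over all orderings, of the sum of the Hamming distances between consecutive vectors.

\begin{definition}
\label{striped}
Let $\bm z_1,\dots,\bm z_N\in\mathbb R^T$ have all entries within $1/4$ of $2$ or $3$.
Let $a\ge10N^2$ be a multiple of $N$.
Divide $[aK]^2$ into an $a\times a$ array of \emph{cells} of side $K$, and divide this array into $N$ vertical \emph{slabs} of equal width.
The \emph{striped field} writes $w(\bm z_v)$ along every pixel column of every cell in slab $v$, downward in odd rows of cells and upward in even rows.
\end{definition}

Each slab contains $M=n/(NK)$ copies of its word.
The field takes values in $[0,4]$, and each of $0$ and $1$ occupies at least a quarter of the pixels.
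Hence $n/8\le\TSS\le4n$, and the kurtosis is at most $128$.

\begin{theorem}
\label{transfer}
For the striped field, put $\Delta(\bm y)=\sum_v\|\bm z_v-\bm y_v\|_2^2$.
\begin{itemize}
\item[(a)] For any $\bm y$ with entries in $[0,4]$, the rook lattice has a partition with at most $K+\tau(\bm y)$ regions and $\SSE\le M\Delta(\bm y)+O(N^2n/a)$.
\item[(b)] If a planar lattice has a partition with $m$ regions and $\SSE=Me$, then some $\bm y$ satisfies $\Delta(\bm y)\le e$ and $\tau(\bm y)\le m+96e+\eta NT$.
\end{itemize}
\end{theorem}

Regionalizing the striped field therefore amounts to fitting $N$ vectors by a short path in a $T$-dimensional Hamming space.

\section{Approximation Hardness}
Taking $\bm y=\bm z$ in Theorem~\ref{transfer} leads to the traveling salesman problem and gives our first main result.

\begin{theorem}
\label{four}
There is a constant $c>0$ with the following property.
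For every $\gamma\in(0,1/4)$, given a field on $[s]^2$ with values in $\{0,1,2,3\}$ and an integer $m\le n^\gamma$, it is NP-hard to distinguish these cases:
\begin{itemize}
\item the rook lattice has a partition with at most $m$ regions and $\err\le n^{-1/4+\gamma}$;
\item in every planar lattice, every partition with at most $(1+c)m$ regions has $\err\ge c$.
\end{itemize}
Under the exponential time hypothesis, they cannot be distinguished in time $2^{m^{1-\gamma}}n^{O(1)}$.
\end{theorem}

In particular, the inapproximability factor of \citet{Hillebrand} holds without holes and for scalar data.
The stronger conclusion is that the loss is a constant fraction of the total variance.

In applications, the number of regions is often negotiable.
Allowing $\bm y\ne\bm z$ shows that this freedom does not remove the difficulty.

\begin{theorem}
\label{extra}
For every $C\ge1$, there is a constant $c_C>0$ such that, given a field on $[s]^2$, an integer $m$, and a threshold $\alpha$, it is NP-hard to distinguish these cases:
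\begin{itemize}
\item the rook lattice has a partition with at most $m$ regions and $\err^2\le\alpha$;
\item in every planar lattice, every partition with at most $Cm$ regions has $\err^2\ge\alpha+c_C$.
\end{itemize}
\end{theorem}

Both theorems use striped fields, so the kurtosis is at most $128$.
They extend to the constrained problem even when $G$ is nonplanar, because the groups can still form a planar lattice.

\begin{corollary}
\label{bridge}
Fix $r\ge1$.
For each side length, fix an efficiently constructible graph on the square array that contains the rook lattice and has no edge of $\ell_\infty$-length above $r$.
Theorems~\ref{four} and~\ref{extra} hold for $\GPP(\Omega,\bm f)$ on these graphs, up to an additive $O(n^{-1/2})$ in $\err^2$.
\end{corollary}

The case $r=3$ includes the graph used by \citet{Shikuri}, a minimum spanning tree together with $10$-nearest-neighbor edges, when the locations form a square array.

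\section{Bridge Networks}
We now turn to nonplanar stencils.
Let $h$ and $h'$ be the largest vertical and horizontal coordinates of the vectors in $D$.
The following lemma reserves a small part of the lattice for bridges that connect many colors at once.

\begin{lemma}
\label{network}
Let $D$ be nonplanar, $q\ge1$, and $\delta>0$.
There are integers $L$ and $L_0\le\delta L$, and a set of \emph{ports} in the \emph{interior} $I=\{L_0+1,\dots,L-L_0\}^2$ of the \emph{block} $[L]^2$, with the following properties.
\begin{itemize}
\item[(a)] Each of the top $h$ and bottom $h$ rows of $I$, and each of its leftmost $h'$ and rightmost $h'$ columns, contains at least $(1-\delta)L$ ports.
\item[(b)] In a rectangular array of blocks, give some ports colors from $[q]$.
Then there are $q$ disjoint connected sets such that the $j$-th set meets the interiors exactly in the ports of color $j$.
\end{itemize}
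\end{lemma}

After the region means are rounded to $q$ levels, the network lets us optimize each block separately.
The blocks interact only through the number of regions.

\begin{theorem}
\label{scheme}
Fix a nonplanar stencil and constants $\varepsilon,\kappa>0$.
Given $m$ and a field of kurtosis at most $\kappa$, a partition with at most $m$ regions and error within $\varepsilon$ of the optimum can be found deterministically with $O(n)$ arithmetic operations.
The implied constant does not depend on $m$.
\end{theorem}

Theorem~\ref{four}, Corollary~\ref{bridge}, and Theorem~\ref{scheme} together give the classification.

\begin{corollary}
Assume $\mathrm{P}\ne\mathrm{NP}$.
On the lattices of a stencil $D$, the problem $\GPP(\Omega_0,\bm f)$ has an approximation scheme if and only if $D$ is nonplanar.
The problem $\GPP(\Omega,\bm f)$ has no approximation scheme for any $D$.
\end{corollary}

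\section{Conclusion}
On lattices, regionalization can be approximated to any additive accuracy exactly when bridges are able to cross.
Planar contiguity prevents such crossings, and so does the bridge-avoidance constraint.
These are worst-case results: our hardness constants are small, and the constant in the linear running time is large.
We have not settled the planar case with a fixed number of regions, and Theorem~\ref{scheme} does not cover irregularly placed locations.

\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(1998)]{Arora} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.
\bibitem[Baker(1994)]{Baker} B.~Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 41(1), 1994.
\bibitem[Berman et~al.(2016)]{Berman} P.~Berman, M.~Murzabulatov, and S.~Raskhodnikova. Tolerant testers of image properties. \emph{ICALP}, 2016. arXiv:1503.01363.
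\bibitem[Chuzhoy et~al.(2018)]{Chuzhoy} J.~Chuzhoy, D.~Kim, and R.~Nimavat. Almost polynomial hardness of node-disjoint paths in grids. \emph{STOC}, 2018.
\bibitem[Dinur(2007)]{Dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3), 2007.
\bibitem[Duque et~al.(2011)]{Duque} J.~Duque, R.~Church, and R.~Middleton. The $p$-regions problem. \emph{Geographical Analysis}, 43(1), 2011.
\bibitem[Eube et~al.(2025)]{Eube} J.~Eube, K.~Luo, D.~Reineccius, H.~R\"oglin, and M.~Schmidt. Connected $k$-median with disjoint and non-disjoint clusters. arXiv:2507.02774, 2025.
\bibitem[Faber et~al.(2026)]{Faber} D.~Faber, J.-H.~Haunert, and P.~Mutzel. Strong ILP formulations for the $p$-regions problem. arXiv:2607.04886, 2026.
\bibitem[Feige(1998)]{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.
\bibitem[Guo(2008)]{Guo} D.~Guo. Regionalization with dynamically constrained agglomerative clustering and partitioning (REDCAP). \emph{Int. J. Geogr. Inf. Sci.}, 22(7), 2008.
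\bibitem[Haeupler and Shahrasbi(2017)]{Haeupler} B.~Haeupler and A.~Shahrasbi. Synchronization strings: codes for insertions and deletions approaching the Singleton bound. \emph{STOC}, 2017.
\bibitem[Hillebrand et~al.(2026)]{Hillebrand} J.~Hillebrand, J.~H\"ockendorff, J.~Kusche, K.~Luo, H.~R\"oglin, M.~Schmidt, C.~Sohler, and B.~Uebbing. Connected subspace clustering: hardness, a scalable heuristic, and an application to sea level geodesy. arXiv:2608.14215, 2026.
\bibitem[Hochbaum and Maass(1985)]{Hochbaum} D.~Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 32(1), 1985.
\bibitem[Impagliazzo et~al.(2001)]{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem[Lund and Yannakakis(1994)]{Lund} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J. ACM}, 41(5), 1994.
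\bibitem[Openshaw(1977)]{Openshaw} S.~Openshaw. A geographical solution to scale and aggregation problems in region-building, partitioning and spatial modelling. \emph{Trans. Inst. Br. Geogr.}, 2(4), 1977.
\bibitem[Pach and Wenger(2001)]{Pach} J.~Pach and R.~Wenger. Embedding planar graphs at fixed vertex locations. \emph{Graphs Combin.}, 17(4), 2001.
\bibitem[Papadimitriou and Yannakakis(1993)]{PY} C.~Papadimitriou and M.~Yannakakis. The traveling salesman problem with distances one and two. \emph{Math. Oper. Res.}, 18(1), 1993.
\bibitem[Shikuri(2026)]{Shikuri} Y.~Shikuri. Interpretable graph partitioning for spatial prediction. arXiv:2610.16063, 2026.
\bibitem[Trevisan(2000)]{Trevisan00} L.~Trevisan. When Hamming meets Euclid: the approximability of geometric TSP and Steiner tree. \emph{SIAM J. Comput.}, 30(2), 2000.
\bibitem[Trevisan(2001)]{Trevisan01} L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. \emph{STOC}, 2001.
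\bibitem[Zemel(1984)]{Zemel} E.~Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. \emph{Inf. Process. Lett.}, 18(3), 1984.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Notation}
\label{notation}
\begin{center}
\begin{tabular}{c|l}
\toprule
Notation & Description\\
\midrule
$n,m,l$ & the numbers of pixels, regions, and groups\\
$\eta$ & the accuracy of the reduction\\
$\xi,\beta,p$ & constants determined by $\eta$ in Section~\ref{sec:rigidity}\\
$N,T$ & the number of stored vectors and their dimension\\
$J,K$ & the lengths $2pT$ of the frame and $3J+1$ of a word\\
$a,M$ & the number of cells per side and of word copies per slab\\
$\tau(\bm y)$ & the length of a shortest Hamming path through $\bm y_1,\dots,\bm y_N$\\
$\Delta(\bm y)$ & $\sum_v\|\bm z_v-\bm y_v\|_2^2$\\
\bottomrule
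\end{tabular}
\end{center}

\section{Proofs}
\label{proofs}
Two elementary facts are used repeatedly.
A nonempty family of disjoint connected sets can be grown into a partition with the same number of regions.
Also, assigning any constant to each region gives a squared error of at least $\SSE$.
The reductions use the following known results.

\begin{itemize}
\item[(F1)] For a graph $H$, let $\nu(H)$ be the minimum number of nonadjacent consecutive pairs in an ordering of its vertices.
There are constants $d$ and $c_0\in(0,1)$ such that, given $H$ with $N$ vertices and maximum degree at most $d$, and an integer $k\le N$, it is NP-hard to distinguish $\nu(H)\le k$ from $\nu(H)\ge k+c_0N$ \citep{PY,Arora}.
The reduction from gap 3-SAT has linear size.
With the PCP of \citet{Dinur}, $N$ is therefore within a polylogarithmic factor of the size of the original 3-SAT formula.

\item[(F2)] For every $C'$, there is $d\ge2$ with the following property.
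Given an integer $k$ and a hypergraph whose edge sizes and vertex degrees lie in $[d]$, it is NP-hard to distinguish whether its minimum vertex cover has size at most $k$ or at least $C'k$.
This is the set cover reduction of \citet{Lund} and \citet{Feige}, run with constant parameters on formulas with bounded occurrences; see also \citet{Trevisan01}.

\item[(F3)] For fixed $\eta>0$, one can find in polynomial time $N$ vectors in $\{\pm1\}^{T'}$, with $T'=\Theta(\log N)$, whose pairwise inner products have absolute value at most $\eta T'$.
Indeed, by Hoeffding's inequality, each chosen vector excludes at most a fraction $2\exp(-\eta^2T'/2)$ of the cube, so greedy selection succeeds.
We call these vectors \emph{codewords}.
\end{itemize}

\subsection{Proof of Lemma~\ref{frame}}
Choose $\bm b$ uniformly at random.
Fix a map $\psi$ that satisfies the conditions not involving $\bm b$ and moves more than $\xi J$ points.
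Its domain splits into at most $2\beta J$ intervals on each of which $\psi$ is a translation.
Hence it moves at least $\xi J/3-2\beta J$ multiples of $3$.
At most $2T=J/p\le\xi J/6$ of the resulting pairs $(j,j')$ involve a site.
The remaining pairs form disjoint paths, because a strictly increasing map has no cycle other than a fixed point.
Their equations $b_j=b_{j'}$ are therefore independent, and they all hold with probability at most $2^{-(\xi/6-2\beta)J}$.

The map $\psi$ is determined by its domain and range.
Each of these is determined by at most $2\beta J$ of the $3J+1\le4J$ possible interval boundaries.
Thus there are at most $(6/\beta)^{4\beta J}$ maps.
By the choice of $\beta$, the union bound is less than one.
Testing all frames against all maps takes time $2^{O(J)}$.

\subsection{Proof of Theorem~\ref{rigidity}}
We may assume that every set meets a slit and that $m\le NT$.
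Write $(v,i)$ for the edge of slit $v$ from position $i$ to position $i+1$, where $i\in[3J]$.
Embed the graph in the sphere.
Each slit edge then has a left side and a right side.

\paragraph{Step 1: Links.}
Keep only the slits and one spanning tree of each set.
The \emph{size} $|F|$ of a face $F$ of this drawing is the number of sides of slit edges on it.
Contracting the trees preserves the faces and leaves a multigraph on $m$ vertices without isolated vertices.
It has no loops, since the ends of a slit edge have different colors.
Hence $|F|\ge2$, and Euler's formula gives
\begin{align}
\label{euler}
\sum_F(|F|-2)\le2m.
\end{align}

No component of the multigraph is a single edge.
A face of size two therefore lies between two distinct slit edges that join the same two sets.
Colors advance cyclically as $0\to1\to\{2,3\}\to0$ along every slit, so these edges start in the same set and end in the same set.
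Thus the face is on the right of one edge $(v,i)$ and on the left of the other edge $(u,j)$.
Join their midpoints by a curve inside the face, and call it a \emph{link} $(v,i)\to(u,j)$.
Since $|F|\le3(|F|-2)$ when $|F|\ge3$, inequality~\eqref{euler} shows that at most $6m\le6NT$ sides are unlinked.

\paragraph{Step 2: Ladders.}
Consider the drawing formed by the slits and links alone, and call its faces \emph{gaps}.
For a gap $X$, let $\deg X$ count the sides of links on it, let $\mathrm{end}\,X$ count the slit endpoints on it, and let $\chi(X)\le1$ be its Euler characteristic.
If there are $\Lambda$ links, then $N-\Lambda+\sum_X\chi(X)=2$.
Therefore
\begin{align}
\label{index}
\sum_X\bigl(\deg X+2\,\mathrm{end}\,X-2\chi(X)\bigr)=6N-4.
\end{align}
Call $X$ \emph{plain} if it is a disc with $\deg X=2$ and $\mathrm{end}\,X=0$.
A plain gap contributes zero to~\eqref{index}.
Every other gap contributes at least $(\deg X)/2$.
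This is clear if $\chi(X)\le0$ or $\mathrm{end}\,X\ge1$.
Otherwise, the boundary of $X$ alternates between right and left sides of slits, separated by links, so $\deg X$ is even and at least $4$.
Hence at most $12N$ sides of links lie on gaps that are not plain.

A plain gap lies between links $(v,i)\to(u,j)$ and $(v,i')\to(u,j')$ with $i<i'$ and $j<j'$.
All sides of slit edges on it strictly between these links are unlinked.
A \emph{ladder} is a maximal sequence of links in which consecutive links bound a plain gap.
Each ladder has two extreme sides on gaps that are not plain, so there are at most $6N$ ladders.

\paragraph{Step 3: Most links preserve the index.}
A ladder defines a strictly increasing map $i\mapsto j$ that preserves the colors of edges.
Suppose that its plain gaps contain at most $\beta J/2$ unlinked sides.
Then its domain and range are unions of at most $\beta J/2+1\le\beta J$ intervals.
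By Lemma~\ref{frame}, it has at most $\xi J$ links with $i\ne j$.
There are at most $6NT/(\beta J/2)=6N/(\beta p)$ other ladders, and each has at most $3J$ links.

Define $\phi_i(v)=u$ if $(v,i)\to(u,i)$, and let $q_i$ count the slits at which $\phi_i$ is undefined.
Adding the unlinked sides and using $p\ge7/(\beta\xi)$, we obtain
\begin{align}
\label{undefined}
\sum_{i\in[3J]}q_i\le6\xi NJ+\frac{18NJ}{\beta p}+6NT\le9\xi NJ.
\end{align}
Each $\phi_i$ is injective.
It has no cycle: the faces of size two along a cycle would form an entire component of the dual of the multigraph in Step~1, whereas this dual is connected and has edges of other indices.
Thus $\phi_i$ divides the slits into $q_i$ chains.

\paragraph{Step 4: One ordering serves most indices.}
Fix $i<i'$, and put $q=q_i+q_{i'}$.
Draw each chain of $\phi_i$ and of $\phi_{i'}$ as a curve along its links; a chain with one slit is a single midpoint.
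These $q$ curves are disjoint.
Add the portion of every slit between the midpoints of its edges $i$ and $i'$, and contract the curves.
The result is a bipartite plane multigraph with $q$ vertices and one edge for each slit.
By Euler's formula, its faces of degree at least four have total degree at most $4q$.

If $\phi_i(v)$ and $\phi_{i'}(v)$ are both defined, then the left sides of both lie on the face to the right of $v$.
If they differ, that face has degree at least four.
Consequently, $\phi_i(v)$ and $\phi_{i'}(v)$ are defined and equal for all but $5(q_i+q_{i'})$ slits $v$.

By~\eqref{undefined}, some $i_0$ satisfies $q_{i_0}\le3\xi N$.
Put $\phi=\phi_{i_0}$, and order the slits by concatenating its chains.
Call $(v,i)$ \emph{aligned} if $\phi(v)$ is defined and $(v,i)\to(\phi(v),i)$.
The number of edges that are not aligned is at most
\begin{align*}
5\sum_{i\in[3J]}(q_i+q_{i_0})\le90\xi NJ=180\xi pNT.
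\end{align*}

\paragraph{Step 5: Each change costs one set.}
The $t$-th \emph{window} of a slit consists of its edges with $6p(t-1)<i\le6pt$.
It has at least $2p$ edges before the $t$-th site and at least $2p$ after it.
Call $(v,t)$ \emph{good} if this window has an aligned edge before the site and another after it, and no first or last link of a ladder starts in the window.
At most $90\xi NT+12N\le\eta NT$ pairs are not good.

For a good pair, choose aligned edges $i<i'$ on opposite sides of the site.
Their links belong to one ladder.
The part of that ladder between them is a disc bounded by these two links and by portions of $v$ and $\phi(v)$.
The discs of different good pairs have disjoint interiors.

Consider the $2(i'-i-1)$ sides of edges with indices strictly between $i$ and $i'$ that face this disc.
A face $F$ from Step~1 that is incident to one of them contains neither bounding link.
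It therefore lies inside the disc and has no other sides.
Hence the sum of $|F|-2$ over these faces is even and nonnegative.
If it is zero, all these sides are linked.
The ladder then maps $\{i,\dots,i'\}$ increasingly onto itself, so it preserves every index, and the $t$-th sites of $v$ and $\phi(v)$ lie in the same set.

Thus every good pair whose two sites lie in different sets contributes at least $2$ to~\eqref{euler}, through faces used by no other pair.
There are at most $m$ such pairs, which proves the theorem.

\subsection{Proof of Theorem~\ref{transfer}}
\paragraph{Part (a).}
Let $\pi(1),\dots,\pi(N)$ be an ordering that attains $\tau(\bm y)$.
We first construct a simple path $\Gamma$ in the array of cells, whose rows are numbered from the bottom.
The \emph{box} of a slab is obtained by removing $N+1$ columns on each side and $N$ rows at both the top and the bottom.

Draw $N$ disjoint tracks from west to east.
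Across the box of slab $\pi(k)$, track $j$ uses row $j$ if $j<k$, and row $a-N+j$ if $j>k$.
Track $k$ zigzags upward through an odd number of consecutive rows of the box.
It starts with a row of the same parity as $k$ and omits at most two rows.
On both sides of each box, the tracks appear in the order $1,\dots,N$ from the bottom.

Between two boxes, each track reaches its next row by one vertical segment.
Track $j$ uses the $j$-th free column if it descends, and the $(N+1-j)$-th if it ascends.
Among descending tracks the lower turns first, and among ascending tracks the upper turns first.
Any other two tracks occupy disjoint ranges of rows.
Hence the tracks are disjoint.

Extend the tracks to the sides of the array, and join consecutive tracks alternately in the last and first columns.
The resulting path $\Gamma$ visits the boxes in the order $\pi$.
Inside the boxes, it runs east in odd rows and west in even rows.
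Call a cell \emph{regular} if it lies in a box and $\Gamma$ crosses it horizontally without turning.
All but $O(N^2a)$ cells are regular.

Divide the cells of $\Gamma$ into $K$ parallel pixel paths, or \emph{lanes}, numbered from the left as seen along $\Gamma$.
In a turning cell, the lanes are nested L-shapes.
By Definition~\ref{striped}, lane $k$ carries the $k$-th letter of $w(\bm z_v)$ in every regular cell of slab $v$.
Cut $\Gamma$ into $N$ stretches, the $j$-th containing the regular cells of slab $\pi(j)$.
On this stretch, assign the $k$-th letter of $w(\bm y_{\pi(j)})$ to lane $k$.
Cutting each lane where its assigned value changes gives $K+\tau(\bm y)$ connected sets, which we grow into a partition.
Regular cells contribute at most $M\Delta(\bm y)$ to the squared error.
The other $O(N^2aK^2)=O(N^2n/a)$ pixels contribute at most $16$ each.

\paragraph{Part (b).}
Divide the word copies into $M$ families, each containing one copy from every slab.
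Some family contributes at most $e$ to $\SSE$.
Let $\bm y_v$ list the region means at the sites of its $v$-th copy.
Then $\Delta(\bm y)\le e$.

Color each pixel by the element of $\{0,1,2,3\}$ nearest to its value, and each region by an element nearest to its mean.
The chosen copies become $N$ slits.
A pixel whose color differs from that of its region has squared residual at least $1/16$, so the slits contain at most $16e$ such pixels.
Make each of them a singleton, and split what remains of each region into components.
Since degrees are at most $6$, this gives at most $m+96e$ sets satisfying the assumption of Theorem~\ref{rigidity}.
Sites in the same set have the same region mean.
Hence $\tau(\bm y)\le m+96e+\eta NT$.

\subsection{Proof of Theorem~\ref{four}}
Take an instance $(H,k)$ of (F1) with $N$ large, and put $\eta=c_0/(48d)$.
Color the edges properly with $2d$ colors.
For each vertex and each color, define a \emph{token}: it is the incident edge of that color if there is one, and a new symbol otherwise.
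Adjacent vertices share exactly one token, and other pairs share none.
Assign distinct codewords from (F3) to the tokens, written over $\{2,3\}$.
Let $\bm z_v$ concatenate the codewords of the tokens of $v$ in the order of the colors.
Its length is $T=\Theta(\log N)$, so Lemma~\ref{frame} takes polynomial time.

Distinct codewords differ in $(1\pm\eta)T/(4d)$ positions.
With $A=(N-1)(2d-1)T/(4d)$, it follows that
\begin{align}
\label{tour}
\bigl|\tau(\bm z)-A-\nu(H)T/(4d)\bigr|\le\eta NT.
\end{align}
Use the striped field with $a$ equal to a large constant power of $N$, and set
\begin{align*}
m=K+\bigl\lceil A+kT/(4d)+\eta NT\bigr\rceil\le2NT.
\end{align*}

If $\nu(H)\le k$, Theorem~\ref{transfer}(a) with $\bm y=\bm z$ gives at most $m$ regions and $\err^2=O(N^2/a)$.
Since $n=a^2K^2$, a sufficiently large power gives both $\err\le n^{-1/4+\gamma}$ and $m\le n^\gamma$.

Suppose that $\nu(H)\ge k+c_0N$.
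Take a partition with at most $(1+\eta)m$ regions and $\SSE=Me$, and obtain $\bm y$ from Theorem~\ref{transfer}(b).
Round its entries to $\{2,3\}$.
This does not increase $\tau$, and the rounded vectors differ from $\bm z$ in at most $4e$ entries.
Changing one entry changes $\tau$ by at most $2$.
Therefore
\begin{align*}
\tau(\bm z)\le(1+\eta)m+104e+\eta NT.
\end{align*}
Together with~\eqref{tour}, this gives
\begin{align*}
104e\ge\Bigl(\frac{c_0}{4d}-5\eta\Bigr)NT-K-1\ge\frac{c_0NT}{8d}.
\end{align*}
Since $\SSE=ne/(NK)$, $K\le7pT$, and $\TSS\le4n$, the error is bounded below by a positive constant that does not depend on $\gamma$.
Let $c$ be the smaller of this constant and $\eta$.

Finally, $m=O(N\log N)$ and $n=N^{O(1)}$.
By (F1), time $2^{m^{1-\gamma}}n^{O(1)}$ is subexponential in the size of the original formula.
The exponential time hypothesis and the sparsification lemma exclude this \citep{IPZ}.

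\subsection{Proof of Theorem~\ref{extra}}
In this proof, $\langle\cdot,\cdot\rangle$ is the inner product on $\mathbb R^T$ divided by $T$, and $|\cdot|$ is its norm.

\paragraph{Construction.}
Take a large instance of (F2) with $C'=26C+1$ and $N_0$ edges.
Adding private vertices makes every edge have size $d$, and we may assume $N_0/d\le k\le N_0$.
Put
\begin{align*}
\rho=2^{-d}/d,\qquad\lambda=\rho/(200d^2),\qquad B=2d^2/\lambda^2,\qquad Q=\lceil4CB^2d/\lambda^2\rceil.
\end{align*}
Choose positive rationals $\eta\le\min\{\lambda,1/(B+1)\}$ and $\theta\le1/(4d)$ with $96\theta^2d+\eta\le Q^{1-d}/d$.

Replace each vertex by $Q$ copies and each edge by all $Q^d$ choices of copies.
Let $E_1,\dots,E_N$ be the new edges, and put $k'=kQ$.
Then $Q^{1-d}/d\le k'/N\le Q^{1-d}$, and two vertices share at most $dQ^{d-2}$ edges.
In the first case of (F2), there is a cover of size at most $k'$.
In the second case,
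\begin{align}
\label{missed}
\text{every set of at most $13Ck'$ vertices misses at least $\rho N$ edges.}
\end{align}
Indeed, at most $26Ck$ original vertices have at least half of their copies in the set.
They miss at least $k$ original edges, and each such edge yields at least $(Q/2)^d$ missed new edges.

Assign a codeword $\bm c_x\in\{\pm1\}^T$ to each new vertex $x$, where $T=\Theta(\log N)$.
Put $\bm\zeta_v=\sum_{x\in E_v}\bm c_x$ and $\bm z_v=2+\theta\bm\zeta_v$.
Use the striped field with $a=N^4$, and set $m=K+k'T\le2k'T$.
We show that the optimal value of $e=\SSE/M$ satisfies
\begin{align}
\label{twocases}
\frac{e}{\theta^2NT}\le d-1+\frac{\rho}{100}
\qquad\text{or}\qquad
\frac{e}{\theta^2NT}\ge d-1+\frac{6\rho}{100},
\end{align}
with $m$ regions in the first case and with $Cm$ regions in the second.
Since $MNT\ge n/(7p)$ and $\TSS\le4n$, this proves the theorem.

\paragraph{First case.}
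Let $x(v)\in E_v$ belong to the cover, and put $\bm y_v=2+\theta\bm c_{x(v)}$.
There are at most $k'$ distinct vectors, so $\tau(\bm y)\le k'T$.
Moreover, $|\bm\zeta_v-\bm c_{x(v)}|^2\le d-1+d^2\eta\le d-1+\rho/200$.
For large $N$, Theorem~\ref{transfer}(a) gives the first inequality in~\eqref{twocases}.

\paragraph{Second case.}
Take a partition with at most $Cm$ regions.
We may assume $e\le\theta^2dNT$.
Obtain $\bm y$ from Theorem~\ref{transfer}(b), and write $\bm y_v=2+\theta\bm u_v$.
Clip the entries of $\bm u_v$ to $[-d,d]$, which increases neither $\Delta$ nor $\tau$.
Then
\begin{align}
\label{short}
\tau(\bm u)\le2Ck'T+(96\theta^2d+\eta)NT\le3Ck'T.
\end{align}
Cut an optimal ordering greedily into runs in which every vector differs from the first in at most $\lambda T$ coordinates.
By~\eqref{short}, there are at most $4Ck'/\lambda$ runs.
Let $\bm o_v$ be the first vector of the run containing $\bm u_v$, and call it a \emph{center}.
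We have
\begin{align}
\label{center}
|\bm\zeta_v-\bm u_v|^2\ge|\bm\zeta_v-\bm o_v|^2-4d^2\lambda.
\end{align}

Call $x$ \emph{heavy} for a center $\bm o$ if $\langle\bm c_x,\bm o\rangle\ge\lambda$.
For any $j\le B+1$ heavy vertices, the Cauchy--Schwarz inequality gives $j\lambda\le d\sqrt{j+j^2\eta}\le d\sqrt{2j}$, so $j\le B$.
Thus each center has at most $B$ heavy vertices.
The number of edges $E_v$ that contain two heavy vertices for $\bm o_v$ is at most $(4Ck'/\lambda)B^2dQ^{d-2}\le\lambda N$.
For every other edge, let $x(v)\in E_v$ maximize $\langle\bm c_x,\bm o_v\rangle$.
Expanding the square and using $|\bm\zeta_v|^2\ge d-d^2\eta$ gives
\begin{align}
\label{expand}
|\bm\zeta_v-\bm o_v|^2\ge d-1+|\bm c_{x(v)}-\bm o_v|^2-d^2\eta-2d\lambda.
\end{align}

Let $U$ contain the vertices $x$ such that $|\bm c_x-\bm o|^2\le1/10$ for some center $\bm o$.
Such a center has the sign of $\bm c_x$ in at least $0.9T$ coordinates.
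Distinct codewords differ in at least $0.45T$ coordinates.
Hence centers chosen for distinct vertices of $U$ differ in at least $T/4$ coordinates.
By~\eqref{short}, $(|U|-1)T/4\le3Ck'T$, so $|U|\le13Ck'$.

By~\eqref{missed}, at least $\rho N$ edges miss $U$, and every vertex $x$ of such an edge $E_v$ has $|\bm c_x-\bm o_v|^2>1/10$.
We now average~\eqref{center} and~\eqref{expand}.
For the at most $\lambda N$ excluded edges, we use $|\bm\zeta_v-\bm o_v|^2\ge0$, which loses at most $d$ each.
This gives
\begin{align*}
\frac{e}{\theta^2NT}\ge\frac1N\sum_v|\bm\zeta_v-\bm u_v|^2\ge d-1+\frac{\rho}{10}-8d^2\lambda=d-1+\frac{6\rho}{100}.
\end{align*}

\subsection{Proof of Corollary~\ref{bridge}}
Start with an instance on $[s]^2$.
Divide $[2rs]^2$ into $s$ rows of height $2r$, and each row into $s$ \emph{bricks}.
In odd rows, all widths are $2r$.
In even rows, the widths are $3r,2r,\dots,2r,r$.
Use the bricks as groups, and give all pixels of brick $(i,j)$ the value of the original pixel $(i,j)$.
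Bricks that share no boundary segment are at $\ell_\infty$-distance greater than $r$.
Hence the graph of adjacent groups is a planar lattice on $[s]^2$.

Every partition into unions of bricks belongs to $\Omega$.
For the converse, we use the label reassignment of \citet[Section~4.1]{Shikuri}.
Take a partition in $\Omega$, and keep its means fixed.
Give each split brick entirely to the region, among those meeting it, whose mean is closest to the value of the brick.
The squared error does not increase.
Each region first loses some split groups, which leaves it connected or empty.
It then gains the rest of some connected groups that it still meets, which preserves connectivity.

Thus, for each bound on the number of regions, the constrained optimum is the optimum on the planar lattice with vertices weighted by brick size.
After division by $4r^2$, all weights equal $1$, except for $O(s)$ weights in $[1/2,3/2]$.
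The values lie in $[0,4]$, so these exceptions change $\SSE$ and $\TSS$ by $O(s)$.
Since $\TSS\ge s^2/8$, they change $\err^2$ by $O(1/s)$.

\subsection{Proof of Lemma~\ref{network}}
\paragraph{Crossings.}
A path along row $0$ and a path along column $0$ can be made disjoint by a bounded modification near the origin.
If $(x,y)\in D$ with $x\ge2$, the horizontal path jumps from $(-1,0)$ to $(x-1,y)$ and returns to row $0$ along column $x-1$.
A vector with a large vertical coordinate is used in the same way.
The only remaining nonplanar stencil is the queen stencil.
There, the horizontal path uses $(0,0),(1,1),(2,1),(2,0)$, and the vertical path uses $(0,-1),(1,-1),(1,0),(0,1)$.

\paragraph{Tiles.}
Take a large integer $t$ coprime to $hh'$.
In a $t\times t$ \emph{tile}, draw one horizontal and one vertical path for each of the $q$ colors, far from the parallel paths and from the parallel sides of the tile.
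Resolve every crossing of different colors as above.
We will take $L$ and $L_0$ to be multiples of $t$ and place copies of this tile only at multiples of $t$.
In any family of tiles connected through common sides, each color then forms a connected set.
Place a ring of tiles along the boundary of each block.
It remains to connect the colored ports to these rings.

\paragraph{Ports.}
Consider the top side of $I$, and choose $(x_0,h)\in D$.
From each pixel in the top $h$ rows of $I$, draw a ray with steps $(x_0,h)$.
These rays are disjoint and leave $I$ at their first step.
The skew coordinate $x-x_0y/h$ is constant on each ray.

Divide the skew axis into intervals of integer length $W$, which defines slanted \emph{strips}.
The leftmost part of width $W_0$ in each strip is its \emph{shaft}.
Choose the integer $W_0$, depending only on $D$ and $t$, so that the tile positions contained in a shaft are connected through common sides and meet every row.
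Put $W=\lceil4W_0/\delta\rceil$, where we may assume $\delta<1$, and $L_0=(h^2W+2)t$.
The top ports are the pixels in the top $h$ rows that lie outside the shafts and are farther than $W+|x_0|(L_0+h)$ from both vertical sides of $I$.
In each strip that contains a port, place all the tiles of its shaft between $I$ and the ring.

A strip contains at most $hW$ top ports.
Process its colored ports in increasing order of the skew coordinate.
Follow the ray of a port to the first row that lies above $I$, lies above all previous stopping rows in the strip, and is a row at which its color enters the tiles horizontally.
Since $h$ and $t$ are coprime, each new stopping row is at most $ht$ higher than the previous one.
From there, walk left until reaching a tile of the shaft, where the path joins its own color.
This horizontal segment lies above all earlier paths in the strip and to the left of all later rays.
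Hence the paths are disjoint.
By the choice of $L_0$ and of the ports, they lie below the ring and directly above $I$.

Treat the other three sides in the same way.
The four constructions are disjoint, which proves (b).
For sufficiently large $L$, property (a) and $L_0\le\delta L$ also hold.

\subsection{Proof of Theorem~\ref{scheme}}
\paragraph{Levels.}
Normalize $\bm f$ to have mean $0$ and variance $1$, so that $\TSS=n$.
Let $R\ge2\sqrt\kappa/\varepsilon$ be a multiple of $\varepsilon/2$.
The \emph{levels} are the $q$ multiples of $\varepsilon/2$ in $[-R,R]$.
Fix an optimal partition with squared error $\SSE^*$, and round each region mean $\mu$ to the nearest level.
The squared change is at most $\varepsilon^2/16+\mu^4/R^2$.
By Jensen's inequality, $\|g(\bm\omega;\bm f)\|_4^4\le\kappa n$.
Since residuals sum to zero in each region, the rounded fit has squared error at most $\SSE^*+\varepsilon^2n/2$.

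Give pixel $i$ the \emph{penalty} $(|f_i|+R)^2$, which bounds its squared error under every level.
By the Cauchy--Schwarz inequality, any $8\delta n$ pixels have total penalty at most $(2\sqrt{8\delta\kappa}+16\delta R^2)n$.
Choose $\delta$ so that this is at most $\varepsilon^2n/4$, and apply Lemma~\ref{network}.
If the side length is less than $4L/\delta$, solve the problem exhaustively.

\paragraph{A separable problem.}
Tile the plane with blocks, using one of the $L^2$ shifts, and keep the blocks contained in the lattice.
A \emph{plan} chooses a set $A$ of levels and assigns levels to some pixels in the interiors of these blocks.
Within an interior, a connected component of pixels with the same level is \emph{free} if it contains a port and its level is in $A$.
Otherwise, it is \emph{paid}.
The plan is feasible if $|A|$ plus the number of paid components is at most $m$.
Its cost is the squared error on assigned pixels plus the penalties of all other pixels.

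By Lemma~\ref{network}(b), the free components of each level can be joined into one set.
Growing these sets and the paid components gives a partition with at most $m$ regions whose $\SSE$ is at most the cost of the plan.
If there are no such sets, we use a single region.

\paragraph{Existence of a good plan.}
Start from the rounded optimal partition.
Keep every region contained in one interior, and let $A$ contain the levels of the other regions.
In each other region, keep the pixels that can reach a port without leaving the region or their interior.
Every paid component contains a region of the first kind, so the plan is feasible.

Choose the shift uniformly at random.
Fix a pixel at distance at least $L$ from the boundary of the lattice, and a walk that starts there, stays in its region, and visits the entire region.
The pixel lies outside the interiors with probability at most $4\delta$.
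Call the rows and columns in Lemma~\ref{network}(a), extended across the plane, \emph{exit rows} and \emph{exit columns}.
Given the vertical shift, the first pixel of the walk in an exit row, if any, is determined.
Over the horizontal shift, it fails to be a port with probability at most $\delta$.
The same holds for the first pixel in an exit column.

The walk can leave an interior only from an exit row or column.
Hence, outside these three events, it either stays in the interior or reaches a port before leaving.
In both cases, the pixel is kept.
At most $\delta n$ pixels are close to the boundary of the lattice.
Thus some shift leaves at most $7\delta n$ pixels unassigned, and its plan costs at most $\SSE^*+3\varepsilon^2n/4$.

\paragraph{Computation.}
Enumerate the shifts and the sets $A$ with $|A|\le m$.
For each block, tabulate by exhaustive search the minimum cost for each number of paid components.
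This takes constant time per block.
Choosing one entry per block under the budget $m-|A|$ is a multiple-choice knapsack problem.
Its linear relaxation has an optimal solution that is fractional in at most one block, and such a solution can be found in linear time \citep{Zemel}.
Leave that block unassigned.
Since $L^2\le\delta n$, this adds at most $\varepsilon^2n/4$.

The best resulting partition has $\SSE\le\SSE^*+\varepsilon^2n$, so its error is within $\varepsilon$ of the optimum.
Building the network and growing the regions also take linear time.

\end{document}
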